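\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage,amssymb,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}[theorem]{Question}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\e}{\varepsilon}
\newcommand{\ms}{\mathscr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Optimal $\varepsilon$-isometric dimension reduction for incompressible subsets of $\ell_p$, $p\neq2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $p\in[1,\infty)\setminus\{2\}$, $n\geq2$ and $\e\in(0,\frac12]$. Consider the least $d$ such that any $n$ functions with $\|\max_i|x_i|\|_{L_p}\leq1$ can be mapped to $\ell_p^d$, by an arbitrary map, so that the $p$-th powers of their distances change by at most $\e$. We prove that, up to factors depending only on $p$, it equals
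$$\min\Big\{n^2,\ \frac{\log(2+\e n)}{\e^2}\Big\}.$$
This determines how far Eskenazis' bound $O_p(\e^{-2}\log n)$ can be improved. For small $\e$ and $n$ at least a suitable power of $1/\e$, we also show that preserving the distances themselves up to $\e$ takes $\Theta_p(\e^{-\max\{2,p\}}\log n)$ coordinates, and that arbitrary $n$-point subsets of the unit ball of $\ell_1$ take $\Theta(\e^{-3}\log n)$ coordinates in the worst case. The lower bounds use a stable form of Clarkson's inequality and linearity testing to decode the coordinates of a nonlinear embedding into points of the original measure space.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Metric dimension reduction}
By the lemma of Johnson and Lindenstrauss \cite{JL84}, $n$ points of a Hilbert space embed with distortion $1+\e$ in Euclidean dimension $O(\e^{-2}\log n)$. The extent to which this can be improved is now known. Following work of Alon \cite{Alo03}, the lower bounds of Larsen and Nelson \cite{LN17} and of Alon and Klartag \cite{AK17}, together with the upper bound of Jain \cite{Jai26}, show that the optimal dimension has order
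\begin{equation}\label{eq:hilbert}
\min\Big\{n,\ \frac{\log(2+\e^2n)}{\e^2}\Big\}.
\end{equation}
Chiclana and Iwen \cite{CI25} extended the lower bound to arbitrary normed targets, at the cost of a factor $\log(1/\e)$.

Less is known about embeddings of $n$-point subsets of $L_p$ into $\ell_p^d$ when $p\neq2$. Ball \cite{Bal90} showed that $\binom n2$ coordinates suffice for an isometric embedding and that order $n^2$ can be necessary for $p\in[1,2)$. The latter statement is extended to $p>2$ in \cite{Ope26}, where it is also proven that $n^{o(1)}$ coordinates suffice for any fixed distortion greater than $1$ if $1<p<\infty$. At a fixed distortion, polynomial dimension can be necessary for $p=1$ \cite{BC05,ACNN11} and superlogarithmic dimension can be necessary for $p>2$ \cite{NR26}.

\subsection{Dimensionality and incompressibility}
We are concerned with additive errors. Let $\mu$ be a probability measure and let $\ms S\subseteq L_p(\mu)$ be finite. We say that $F:\ms S\to\ell_p^d$ has \emph{error $\e$ with power $r$} if
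\begin{equation}
\forall\ x,y\in\ms S,\qquad \Big|\,\|F(x)-F(y)\|_{\ell_p^d}^r-\|x-y\|_{L_p(\mu)}^r\Big|\leq\e .
\end{equation}
Following Eskenazis \cite{Esk21}, the set $\ms S$ is called \emph{$K$-incompressible} if $\|\max_{x\in\ms S}|x|\|_{L_p(\mu)}\leq K$. Let $\dd_p^r(n,\e)$ be the least $d\geq1$ such that every $1$-incompressible set of at most $n$ points admits a map into $\ell_p^d$ having error $\e$ with power $r$. By scaling, the corresponding quantity for $K$-incompressible sets is $\dd_p^r(n,\e/K^r)$. The main result of \cite{Esk21}, which rests on Maurey's empirical method \cite{Pis81}, is the estimate
\begin{equation}\label{eq:esk}
\dd_p^p(n,\e)\lesssim_p\frac{\log n}{\e^2}.
\end{equation}
Here and below, $\lesssim$ and $\asymp$ hide positive factors which depend only on $p$, and on the power $r$ when one is present. The embedding behind \eqref{eq:esk} merely samples coordinates after a change of measure, which raises the following question.

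\begin{question}\label{q}
How much can \eqref{eq:esk} be improved by using arbitrary embeddings?
\end{question}

The results above do not settle this. On bounded sets, a small additive error is a weaker requirement than a small distortion, so lower bounds for bi-Lipschitz or isometric embeddings do not carry over. Moreover, an argument that applies to all normed targets cannot give a dimension greater than $n$, as $n$-point metric spaces embed isometrically in $\ell_\infty^n$. Our main result answers Question \ref{q} for all $p\neq2$.

\begin{theorem}[Optimal dimension for incompressible sets]\label{thm:main}
Fix $p\in[1,\infty)\setminus\{2\}$. For every $n\geq2$ and $\e\in(0,\frac12]$,
\begin{equation}\label{eq:main}
\dd_p^p(n,\e)\asymp_p\min\Big\{n^2,\ \frac{\log(2+\e n)}{\e^2}\Big\}.
\end{equation}
\end{theorem}

The content of the theorem is the lower bound; the upper bound follows by inserting a known discrepancy estimate into the proof of \eqref{eq:esk}. In particular, the dimension $K^{2p}\e^{-2}\log n$ of \cite[Theorem~2]{Esk21} has the right order in $K$, $\e$ and $n$ simultaneously whenever $n^{-1+\delta}\leq\e/K^p\leq\frac12$ for a fixed $\delta>0$.

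Formula \eqref{eq:main} fails for $p=2$. In Hilbert space, the dimension \eqref{eq:hilbert} stops growing at $\e\asymp n^{-1/2}$, where it has order $n$. For every other $p$, including the even integers, it keeps growing until $\e\asymp1/n$, where it meets Ball's bound for isometric embeddings.

\subsection{Method of proof}
Lower bounds for the empirical method in $\ell_\infty$ are known, see for instance \cite{KY15}. They concern averages of vectors taken from a prescribed list, whereas an embedding is free to use coordinates unrelated to the original ones. We construct sets for which this freedom is of no use.

Apart from the origin, our points are $\{-1,1\}$-valued functions. Any two of them give equality in one of Clarkson's inequalities \cite{Cla36}. For $p\neq2$, stability of this inequality allows us to round their images to sign vectors which almost satisfy every short linear relation that the original functions satisfy (Section \ref{sec:rigid}). The use of such equality cases to analyze isometries goes back to Lamperti \cite{Lam58}; it is also the basis of the isometric lower bound in \cite{Ope26}, which likewise works with antipodal pairs.

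With one auxiliary point, multiplication of signs can be expressed by a linear relation. We can therefore apply the linearity test of Blum, Luby and Rubinfeld \cite{BLR93} to each coordinate of the embedding and decode it to a point of the original probability space. To keep the number of auxiliary points linear, we sparsify the test as Goldreich and Sudan do in \cite{GS06}. The logarithm in \eqref{eq:main} comes from gluing $t$ copies of the space by means of the long code of Bellare, Goldreich and Sudan \cite{BGS98}.

The decoding is only accurate up to $\sqrt\e$ in Euclidean norm, which is much larger than the error $\e$ that we need to detect. To deal with this, we show that the effect of the decoding error on the matrix of inner products is the sum of a small term and a term with sparse Fourier expansion. We then choose a measure that cannot be approximated by such sums (Section \ref{sec:measure}).

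\subsection{$\e$-isometric dimension reduction with other powers}
An $\e$-isometric embedding in the usual sense is one with power $r=1$. For these, the passage from $p$-th powers to distances in \cite{Esk21} gives dimension $O_p(\e^{-2p}\log n)$. The correct exponent changes form at $r=p/2$.

\begin{theorem}[Optimal dimension for smaller powers]\label{thm:power}
Fix $p\in[1,\infty)\setminus\{2\}$ and $r\in(0,p]$. There exists $\e_0=\e_0(p,r)>0$ such that for every $\e\in(0,\e_0]$ and $n\geq\e^{-2p/r}$,
\begin{equation}
\dd_p^r(n,\e)\asymp_{p,r}\frac{\log n}{\e^{\max\{2,\,p/r\}}}.
\end{equation}
\end{theorem}

\subsection{$\e$-isometric dimension reduction in the unit ball}
Eskenazis also asked about additive dimension reduction for arbitrary subsets of the unit ball ${\bf B}_{\ell_p}$ \cite[Question~5]{Esk21}. Qualitatively, positive answers follow from the range embeddings of Bartal and Gottlieb \cite{BG14} for $p\leq2$ and from \cite{Ope26} for $p>1$. Within the unit ball, $K$ can no longer be scaled away. For $K\in[1,\infty]$, let $\mathsf b_p(n,\e,K)$ be the least $d$ such that every $K$-incompressible set of at most $n$ points in the unit ball of an $L_p(\mu)$ space admits a map into $\ell_p^d$ having error $\e$ with power $p$.

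\begin{theorem}[The cost of compressibility]\label{thm:ball}
Fix $p\in[1,\infty)\setminus\{2\}$. There exists $\e_0=\e_0(p)>0$ such that for every $\e\in(0,\e_0]$, $n\geq\e^{-3}$ and $1\leq K\leq\e^{-1/p}$,
\begin{equation}\label{eq:ballK}
\mathsf b_p(n,\e,K)\asymp_p\frac{K^p\log n}{\e^2}.
\end{equation}
For $p=1$ and the same $\e$ and $n$, the optimal number of coordinates for arbitrary $n$-point subsets of ${\bf B}_{\ell_1}$ is
\begin{equation}\label{eq:ball1}
\mathsf b_1(n,\e,\infty)\asymp\frac{\log n}{\e^3}.
\end{equation}
\end{theorem}

Again the lower bounds are the new part. The upper bound in \eqref{eq:ball1} uses the random parities of Kushilevitz, Ostrovsky and Rabani \cite{KOR00}. We stress that all our results concern the target $\ell_p^d$, as in \cite[Theorem~2]{Esk21}. We make no claim about embeddings into arbitrary $d$-dimensional subspaces of $\ell_p$, which \cite[Definition~4]{Esk21} allows.

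\section{Proof of Theorem \ref{thm:main}}

From now on $p\in[1,\infty)\setminus\{2\}$ is fixed. We write $[d]=\{1,\ldots,d\}$, and operations on vectors are performed coordinatewise. Averages over finite sets are uniform unless stated otherwise.

\subsection{Discrepancy and the upper bound}\label{sec:upper}
We first recall the change of measure from \cite[Section~2.3]{Esk21}. Let $\{x_1,\ldots,x_n\}$ be $K$-incompressible and suppose that $f=\max_i|x_i|$ is not zero. Replacing $\mu$ by $f^p\mu/\|f\|_p^p$ and $x_i$ by $\|f\|_p\,x_i/f$ preserves norms and distances. We may thus assume that $|x_i|\leq K$ pointwise.

Let $K=1$ and $m=\binom n2$. The vector $z=(\|x_i-x_j\|_p^p)_{i<j}$ is the mean of the random vector $(|x_i(\omega)-x_j(\omega)|^p)_{i<j}\in[0,2^p]^m$, so it lies in the convex hull of its range. A convex combination of the values at $\omega_1,\ldots,\omega_d$ with weights $\lambda_1,\ldots,\lambda_d$ is the vector of $p$-th powers of distances of the points $(\lambda_s^{1/p}x_i(\omega_s))_{s=1}^d\in\ell_p^d$. As in \cite{Bal90}, Carath\'eodory's theorem gives $\dd_p^p(n,\e)\leq m+1\leq n^2$.

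We also use the following relative of Spencer's theorem \cite{Spe85}, due to Reis and Rothvoss \cite[Corollary~5]{RR22}. If $X\subseteq[-1,1]^m$ and $d\leq m$, then every point of $\mathrm{conv}(X)$ is within $\ell_\infty$-distance $O(\sqrt{\log(2m/d)/d})$ of an average of $d$ points of $X$. Take $d=\lceil C\e^{-2}\log(2+\e n)\rceil$ with $C=C(p)$ large. If $d>m$, then $d$ coordinates suffice by the previous paragraph. Otherwise $2m/d\leq\e^2n^2$, and the quoted result approximates $z$ within $\e$. This proves the upper bound in \eqref{eq:main}.

\subsection{Rigidity of sign-valued functions}\label{sec:rigid}
For $a,b\in\R$, let $\psi(a)=\sgn(a)|a|^{p/2}$ be the Mazur map, and set
\begin{equation}
\phi(a,b)=|a+b|^p+|a-b|^p-2^{p-1}(|a|^p+|b|^p),\qquad J(a,b)=\frac{|a+b|^p+|a-b|^p}{2}-|a|^p .
\end{equation}
By convexity, $J\geq0$.

\begin{lemma}\label{lem:scalar}
We have $\phi\geq0$ if $p<2$ and $\phi\leq0$ if $p>2$. In both cases, for all $a,b\in\R$,
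\begin{align}
\big||a|-|b|\big|^p+\big(|\psi(a)|-|\psi(b)|\big)^2&\lesssim|\phi(a,b)|,\label{eq:sc1}\\
\big|2^{-p}\big(|a+b|^p-|a-b|^p\big)-\psi(a)\psi(b)\big|&\lesssim|\phi(a,b)|.\label{eq:sc2}
\end{align}
\end{lemma}

\begin{proof}
By symmetry and homogeneity we may take $a=1+\lambda$ and $b=1-\lambda$ with $\lambda\in[0,1]$. If $p<2$ and $\lambda>0$, then
\[
\tfrac12\big((1+\lambda)^p+(1-\lambda)^p\big)\leq(1+\lambda^2)^{p/2}<1+\lambda^p,
\]
and both inequalities are reversed if $p>2$. Hence $\phi$ has the stated sign and vanishes only at $\lambda=0$. As $\lambda\to0$, we have $2^{-p}\phi=\lambda^p-\frac{p(p-1)}2\lambda^2+O(\lambda^4)$. Therefore $|\phi|\gtrsim\lambda^{\min\{p,2\}}$ on $[0,1]$, while the left side of \eqref{eq:sc1} is $O(\lambda^p+\lambda^2)$. Finally, \eqref{eq:sc2} follows from \eqref{eq:sc1}, since for $a,b\geq0$ the expression inside the absolute value equals $2^{-p}(\phi(a,b)-2|a-b|^p)+\frac12(\psi(a)-\psi(b))^2$.
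\end{proof}

\begin{proposition}\label{prop:rigid}
Let $\ms F=-\ms F$ be a finite set of $\{-1,1\}$-valued functions on a probability space $(\Omega,\mu)$, and let $F:\ms F\cup\{0\}\to\ell_p^d$ have error $\e$ with power $p$. For $\sigma\in\ms F$, put
\[
G_\sigma=\tfrac12\big(F(\sigma)-F(-\sigma)\big),\qquad E_\sigma=\tfrac12\big(F(\sigma)+F(-\sigma)\big),\qquad z_\sigma=\psi(G_\sigma).
\]
Then for all $\sigma,\tau\in\ms F$,
\begin{align}
\|E_\sigma-E_\tau\|_p^p+\big\||G_\sigma|-|G_\tau|\big\|_p^p&\lesssim\e,\label{eq:r1}\\
\Big|\langle z_\sigma,z_\tau\rangle-\int\sigma\tau\diff\mu\Big|+\big\||z_\sigma|-|z_\tau|\big\|_2^2&\lesssim\e.\label{eq:r2}
\end{align}
\end{proposition}

\begin{proof}
We may assume that $F(0)=0$. Write $a=G_\sigma$, $b=G_\tau$, $u=E_\sigma$, $v=E_\tau$ and
\[
R=J(a-b,u-v)+J(a+b,u-v)\geq0.
\]
All sums below are over the $d$ coordinates. Averaging the assumption over the pairs $(\sigma,\tau)$ and $(-\sigma,-\tau)$, and then over $(\sigma,-\tau)$ and $(-\sigma,\tau)$, we get
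\begin{equation}\label{eq:avg}
\Big|\,\|a\pm b\|_p^p+\sum J(a\pm b,u-v)-\|\sigma\pm\tau\|_p^p\Big|\leq\e
\end{equation}
for either choice of sign. Now $\|\sigma+\tau\|_p^p+\|\sigma-\tau\|_p^p=2^p$, and both $\|2a\|_p^p$ and $\|2b\|_p^p$ are within $\e$ of $2^p$. Hence
\begin{equation}\label{eq:defect}
\Big|\sum\phi(a,b)+\sum R\Big|\leq3\e.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sum|\phi(a,b)|+\sum R\lesssim\e .
\end{equation}
For $p<2$ this is \eqref{eq:defect}. Suppose that $p>2$. Using the distances to the origin,
\[
\sum J(a,u)=\tfrac12\big(\|F(\sigma)\|_p^p+\|F(-\sigma)\|_p^p\big)-\|a\|_p^p\leq2\e,
\]
and likewise $\sum J(b,v)\leq2\e$. For $\alpha,\beta\in\R$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
J(\alpha,\beta)=\frac{p(p-1)}2\,\beta^2\int_{-1}^1(1-|\lambda|)\,|\alpha+\lambda\beta|^{p-2}\diff\lambda\asymp\beta^2(|\alpha|+|\beta|)^{p-2}.
\end{equation}
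Fix a coordinate and let $M=\max\{|a|,|b|,|u|,|v|\}$ there, so that $R\lesssim(u^2+v^2)M^{p-2}$. Let $\kappa\in(0,1)$. If $\min\{|a|,|b|\}<M/2$ and $\max\{|u|,|v|\}<\kappa M$, then $||a|-|b||\geq M/2$, and \eqref{eq:sc1} yields $R\lesssim\kappa^2M^p\lesssim\kappa^2|\phi(a,b)|$. We fix $\kappa=\kappa(p)$ so that $R\leq\frac12|\phi(a,b)|$ in this case. If instead $\min\{|a|,|b|\}\geq M/2$ or $\max\{|u|,|v|\}\geq\kappa M$, then \eqref{eq:taylor} gives $R\lesssim J(a,u)+J(b,v)$. Altogether,
\[
\sum R\leq\tfrac12\sum|\phi(a,b)|+O(\e).
\]
Since $\sum|\phi(a,b)|\leq\sum R+3\e$ by \eqref{eq:defect}, the claim \eqref{eq:claim} follows.

In each coordinate, one of $a\pm b$ has modulus $||a|-|b||$, and $J(\alpha,\beta)\geq|\beta|^p-|\alpha|^p$ by convexity. Thus $|u-v|^p\leq R+||a|-|b||^p$, and \eqref{eq:r1} follows from \eqref{eq:sc1} and \eqref{eq:claim}. The same two estimates bound the second term of \eqref{eq:r2}. Finally, $\|a\pm b\|_p^p=\|\sigma\pm\tau\|_p^p+O(\e)$ by \eqref{eq:avg} and \eqref{eq:claim}. As $2^{-p}(\|\sigma+\tau\|_p^p-\|\sigma-\tau\|_p^p)=\int\sigma\tau\diff\mu$, summing \eqref{eq:sc2} bounds the first term of \eqref{eq:r2}.
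\end{proof}

\subsection{Linearity and dictatorship tests}
Let $\G=\mathbb F_2^k$, $N=2^k$ and $\chi_a(\xi)=(-1)^{a\cdot\xi}$ for $a,\xi\in\G$. For $f:\G\to\{-1,1\}$, denote by $\delta(f)=\min_{\xi}\PP_a\{f(a)\neq\chi_a(\xi)\}$ its distance from the characters. We say that $f$ \emph{fails} at $(a,b)$ if $f(a)f(b)\neq f(a+b)$. The analysis of the linearity test \cite{BLR93} given in \cite{BCH96} shows that
\begin{equation}\label{eq:blr}
\delta(f)\leq\PP_{a,b\in\G}\{f\text{ fails at }(a,b)\}.
\end{equation}
The fact that $O(N)$ random pairs suffice for testing is due to Goldreich and Sudan \cite{GS06}. We need a form that is valid for arbitrarily small distances, so we include a proof.

\begin{lemma}\label{lem:sparse}
There is a multiset $T$ of $1024N$ elements of $\G\times\G$ such that every $f:\G\to\{-1,1\}$ satisfies $\delta(f)\leq2\,\PP_{(a,b)\in T}\{f\text{ fails at }(a,b)\}$.
\end{lemma}

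\begin{proof}
For each $a\in\G$, include $1024$ pairs $(a,b)$, with all second entries independent and uniform. If $\delta(f)\geq1/64$, then by \eqref{eq:blr} the expected number of failures is at least $1024\,\delta(f)N\geq16N$. By Chernoff's inequality, the conclusion is violated for some such $f$ with probability at most $2^Ne^{-2N}<\frac12$.

Now let $0<\delta=\delta(f)<1/64$. Multiplying $f$ by a character affects neither side of the conclusion, so we may assume that $Z=\{f=-1\}$ has cardinality $m=\delta N$. If $a\in Z$, then $f$ fails at $(a,b)$ unless $b\in Z$ or $a+b\in Z$. The probability that $f$ fails at no more than half of the $1024m$ pairs with $a\in Z$ is thus at most $2^{1024m}(2\delta)^{512m}\leq\delta^{256m}$. There are at most $(e/\delta)^m\leq\delta^{-2m}$ sets $Z$ of cardinality $m$. Hence the total probability of a violation in this range is at most $\sum_{m\geq1}64^{-m}<\frac12$.
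\end{proof}

The next lemma is a variant of the long code test of \cite{BGS98}. Let $\Theta=\{-1,1\}^t$. Choose $\theta_1,\theta_2\in\Theta$ independently, and obtain $\theta_3,\theta_4$ from them by exchanging their $j$-th entries with probability $\frac12$, independently for each $j\in[t]$. Each $\theta_i$ is then uniform, and $\theta_1+\theta_2=\theta_3+\theta_4$.

\begin{lemma}\label{lem:dict}
Let $f:\Theta\to\{-1,1\}$ be odd, and put
\[
\rho=\PP\{f(\theta_1)f(\theta_2)\neq f(\theta_1\theta_2)\},\qquad\rho'=\PP\{f(\theta_1)+f(\theta_2)\neq f(\theta_3)+f(\theta_4)\}.
\]
Then there is $j\in[t]$ with $\PP_\theta\{f(\theta)\neq\theta(j)\}\leq32(\rho+\rho')$.
\end{lemma}

\begin{proof}
By \eqref{eq:blr}, there is $B\subseteq[t]$ such that $f$ differs from $W(\theta)=\prod_{j\in B}\theta(j)$ with probability at most $\rho$. If $|B|=1$ we are done. If $B=\emptyset$, then $\rho\geq\frac12$ because $f$ is odd. If $|B|\geq2$, then with probability $\frac12-2^{-|B|}\geq\frac14$ the set $\{j\in B:\theta_1(j)\neq\theta_2(j)\}$ is nonempty and has even size. Given this, an odd number of its entries is exchanged with probability $\frac12$, in which case $W(\theta_1)=W(\theta_2)=-W(\theta_3)=-W(\theta_4)$. Hence $\rho'\geq\frac18-4\rho$. In the last two cases $32(\rho+\rho')\geq1$, so any $j$ will do.
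\end{proof}

\subsection{A measure without sparse approximations}\label{sec:measure}
For $f:\G^2\to\R$, let $\widehat f(a,b)=\sum_{\xi,\eta\in\G}f(\xi,\eta)\chi_a(\xi)\chi_b(\eta)$. Parseval's identity reads $\E_{a,b}\widehat f(a,b)^2=\sum f^2$. The following lemma is proven by counting sign patterns, in the manner of \cite{AFR85}.

\begin{lemma}\label{lem:measure}
There is a probability measure $\pi$ on $\G^2$ such that every $f:\G^2\to\R$ supported on at most $N^2/200$ points satisfies
\begin{equation}\label{eq:far}
\E_{a,b}\big|\widehat\pi(a,b)-\widehat f(a,b)\big|\geq\frac1{8N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $M=N^2$ and $m=\lfloor M/100\rfloor$. The \emph{pattern} of a function is the sign vector which equals $1$ exactly where the function is positive. The positivity sets of an $m$-dimensional space of functions have VC dimension at most $m$. By the Sauer--Shelah lemma, the functions $\widehat f$ with $|\mathrm{supp}f|\leq m$ therefore have at most
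\[
\binom Mm\Big(\frac{eM}m\Big)^m\leq(100e)^{M/50}<e^{M/8}
\]
patterns (if $m=0$, there is only one). A Hamming ball of radius $M/4$ contains at most an $e^{-M/8}$ fraction of all sign vectors. So some $\gamma\in\{-1,1\}^{\G^2}$ differs from each of these patterns in more than $M/4$ places. It follows that $\E|\gamma-\widehat f|\geq\frac14$ whenever $|\mathrm{supp}f|\leq M/100$.

Define $g$ by $\widehat g=\gamma/N$. Then $\sum g^2=N^{-2}$, whence $\sum|g|\leq1$. By the triangle inequality, either the positive or the negative part of $g$ satisfies \eqref{eq:far}, in place of $\pi$, for all $f$ supported on at most $M/200$ points. This part has mass in $(0,1]$, and dividing it by its mass gives $\pi$.
\end{proof}

\subsection{The construction and proof of Theorem \ref{thm:main}}\label{sec:construction}
Fix $t\in\N$ and a power of two $N\geq2$. Let $T$ and $\pi$ be given by Lemmas \ref{lem:sparse} and \ref{lem:measure}. Equip $\Omega=[t]\times\G^2$ with the product $\mu$ of the uniform measure and $\pi$. We view $\theta\in\Theta$ as the function $(j,\xi,\eta)\mapsto\theta(j)$, and we put $X_a(j,\xi,\eta)=\chi_a(\xi)$ and $Y_a(j,\xi,\eta)=\chi_a(\eta)$. Let $\ms F$ consist of the functions
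\begin{equation}
\begin{gathered}
\theta X_a,\quad\theta Y_a,\quad\pm\min\{\theta,X_a\},\quad\pm\min\{\theta,Y_a\}\qquad(\theta\in\Theta,\ a\in\G),\\
\pm\min\{X_a,X_b\},\quad\pm\min\{Y_a,Y_b\}\qquad((a,b)\in T).
\end{gathered}
\end{equation}
Then $\ms F=-\ms F$, and $\ms F$ contains $\Theta$ and in particular the constant function $\one$. The set $\ms S_{t,N}=\ms F\cup\{0\}$ is $1$-incompressible, and
\begin{equation}\label{eq:size}
|\ms S_{t,N}|\leq C_02^tN
\end{equation}
for a universal constant $C_0\geq1$. The following proposition says that every accurate embedding spreads a fixed pair of points over many coordinates. All three theorems will be deduced from it.

\begin{proposition}\label{prop:core}
There is $c=c(p)\in(0,1)$ with the following property. Suppose that $F:\ms S_{t,N}\to\ell_p^d$ has error $c/N$ with power $p$, and let $h=\frac12(F(\one)-F(-\one))$. If $I\subseteq[d]$ satisfies $\sum_{s\notin I}|h(s)|^p\leq c$, then $|I|>ctN^2$. In particular, $d>ctN^2$.
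\end{proposition}

\begin{proof}
Let $\e=c/N$ and suppose, to the contrary, that $|I|\leq ctN^2$. No implicit constant below depends on $c$. Reflecting coordinates, we may assume that $h\geq0$. Let $z_\sigma$ be as in Proposition \ref{prop:rigid}, put $w=z_{\one}=h^{p/2}$, and let $\nu$ be the measure on $[d]$ with $\nu\{s\}=w(s)^2$. Then $\nu([d])\leq2$ and $\nu([d]\setminus I)\leq c$.

\smallskip
\noindent\emph{Step 1: rounding.} Let $\widetilde\sigma\in\{-1,1\}^d$ be the sign of $z_\sigma$, with zeros resolved so that $\widetilde{-\sigma}=-\widetilde\sigma$ and $\widetilde\one\equiv1$. By \eqref{eq:r2},
\begin{equation}\label{eq:round}
\|z_\sigma-w\widetilde\sigma\|_2^2=\big\||z_\sigma|-w\big\|_2^2\lesssim\e.
\end{equation}
Suppose that $\sigma_1,\ldots,\sigma_m\in\ms F$, where $m\leq6$, have sum zero. Expanding the square and using \eqref{eq:r2} gives $\|\sum_iz_{\sigma_i}\|_2^2\lesssim\e$. As $\sum_i\widetilde\sigma_i$ is integer valued, \eqref{eq:round} implies that
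\begin{equation}\label{eq:relation}
\nu\Big\{\sum_i\widetilde\sigma_i\neq0\Big\}\leq\Big\|w\sum_i\widetilde\sigma_i\Big\|_2^2\lesssim\e.
\end{equation}
We apply this to the identity $\sigma+\tau+\sigma\tau-\one-2\min\{\sigma,\tau\}=0$. If four signs satisfy $\alpha+\beta+\gamma-1-2\delta=0$, then $\alpha+\beta+\gamma\in\{3,-1\}$, and so $\gamma=\alpha\beta$. Therefore
\begin{equation}\label{eq:product}
\sigma,\ \tau,\ \sigma\tau,\ \min\{\sigma,\tau\}\in\ms F\quad\Longrightarrow\quad\nu\{\widetilde{\sigma\tau}\neq\widetilde\sigma\,\widetilde\tau\}\lesssim\e.
\end{equation}
This applies to all pairs $(\theta,\theta')$, $(\theta,X_a)$ and $(\theta,Y_a)$. It also applies to $(X_a,X_b)$ and $(Y_a,Y_b)$ when $(a,b)\in T$.

\smallskip
\noindent\emph{Step 2: decoding.} For each $s\in[d]$, let $\xi_s,\eta_s\in\G$ index characters nearest to the functions $a\mapsto\widetilde X_a(s)$ and $a\mapsto\widetilde Y_a(s)$. Let $j_s\in[t]$ be given by Lemma \ref{lem:dict} for the odd function $\theta\mapsto\widetilde\theta(s)$. We integrate the conclusions of Lemmas \ref{lem:sparse} and \ref{lem:dict} with respect to $\nu$. By \eqref{eq:product}, and by \eqref{eq:relation} for the relation $\theta_1+\theta_2-\theta_3-\theta_4=0$, we obtain
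\begin{equation}\label{eq:decode}
\E_a\nu\{s:\widetilde X_a(s)\neq\chi_a(\xi_s)\}+\E_b\nu\{s:\widetilde Y_b(s)\neq\chi_b(\eta_s)\}+\E_\theta\nu\{s:\widetilde\theta(s)\neq\theta(j_s)\}\lesssim\e.
\end{equation}
Define $u_{\theta,a},v_{\theta,b}\in\R^d$ by
\begin{equation}\label{eq:uv}
z_{\theta X_a}(s)=w(s)\theta(j_s)\chi_a(\xi_s)+u_{\theta,a}(s),\qquad z_{\theta Y_b}(s)=w(s)\theta(j_s)\chi_b(\eta_s)+v_{\theta,b}(s).
\end{equation}
Combining \eqref{eq:round}, \eqref{eq:product} and \eqref{eq:decode} gives
\begin{equation}\label{eq:uvsmall}
\E_{\theta,a}\|u_{\theta,a}\|_2^2+\E_{\theta,b}\|v_{\theta,b}\|_2^2\lesssim\e.
\end{equation}

\smallskip
\noindent\emph{Step 3: isolating one block.} Put $U_a(s)=\E_\theta[\theta(j_s)u_{\theta,a}(s)]$ and $V_b(s)=\E_\theta[\theta(j_s)v_{\theta,b}(s)]$. By Jensen's inequality and \eqref{eq:uvsmall}, $\E_a\|U_a\|_2^2+\E_b\|V_b\|_2^2\lesssim\e$. For $j\in[t]$, let $D_j=\{s:j_s=j\}$ and
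\begin{equation}\label{eq:Mj}
M_j(a,b)=\sum_{s\in D_j}w(s)^2\chi_a(\xi_s)\chi_b(\eta_s)+\sum_{s\in D_j}w(s)U_a(s)\chi_b(\eta_s)+\sum_{s\in D_j}w(s)V_b(s)\chi_a(\xi_s).
\end{equation}
Fix $a,b\in\G$ and $\zeta\in\Theta$. Since $\theta\zeta$ is uniform when $\theta$ is, \eqref{eq:uv} yields
\[
\E_\theta\langle z_{\theta X_a},z_{\theta\zeta Y_b}\rangle=\sum_{j=1}^t\zeta(j)M_j(a,b)+\E_\theta\langle u_{\theta,a},v_{\theta\zeta,b}\rangle.
\]
By \eqref{eq:r2}, the left side is within $O(\e)$ of $\int\zeta X_aY_b\diff\mu=\frac1t\sum_j\zeta(j)\widehat\pi(a,b)$. The last term is at most $\frac12\E_\theta\|u_{\theta,a}\|_2^2+\frac12\E_\theta\|v_{\theta,b}\|_2^2$ in absolute value, a bound which does not depend on $\zeta$. Maximizing over $\zeta$ and then averaging over $a,b$, we deduce that
\[
\sum_{j=1}^t\E_{a,b}\Big|M_j(a,b)-\frac{\widehat\pi(a,b)}t\Big|\lesssim\e.
\]
A nonnegative function on $[t]$ exceeds five times its mean at fewer than $t/5$ points. Hence there is $j\in[t]$ for which, writing $D=D_j$, the following five estimates hold:
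\begin{gather}
|D\cap I|\leq5cN^2,\qquad\nu(D\setminus I)\leq\frac{5c}t,\qquad\nu(D)\leq\frac{10}t,\label{eq:block1}\\
\sum_{s\in D}\big(\E_aU_a(s)^2+\E_bV_b(s)^2\big)\lesssim\frac\e t,\qquad\E_{a,b}\big|tM_j(a,b)-\widehat\pi(a,b)\big|\lesssim\e.\label{eq:block2}
\end{gather}

\smallskip
\noindent\emph{Step 4: sparse approximation.} We split each of the three sums in \eqref{eq:Mj} into the Fourier transform of a sparse function and a small remainder.

The first sum is $\widehat{g_1}+\widehat{g_2}$, where $g_1$ and $g_2$ are the images under $s\mapsto(\xi_s,\eta_s)$ of the restrictions of $\nu$ to $D\cap I$ and $D\setminus I$. By \eqref{eq:block1}, $g_1$ is supported on at most $5cN^2$ points, and at most $N^2/1000$ values of $g_2$ exceed $5000c/(tN^2)$. The squares of the other values of $g_2$ sum to at most $25000c^2/(tN)^2$. By Parseval's identity, those values contribute a remainder whose root mean square over $(a,b)$ is $O(c/(tN))$.

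The second sum equals $\sum_{\eta\in\G}\beta(a,\eta)\chi_b(\eta)$, where
\[
D^\eta=\{s\in D:\eta_s=\eta\}\qquad\text{and}\qquad\beta(a,\eta)=\sum_{s\in D^\eta}w(s)U_a(s).
\]
Let $H=\{\eta:\nu(D^\eta)>10^4/(tN)\}$, so that $|H|\leq N/1000$ by \eqref{eq:block1}. Expanding each $\beta(\cdot,\eta)$ in characters shows that the terms with $\eta\in H$ form the Fourier transform of a function supported on $\G\times H$, a set of at most $N^2/1000$ points. For the other terms, orthogonality, the Cauchy--Schwarz inequality and \eqref{eq:block2} give
\[
\E_{a,b}\Big(\sum_{\eta\notin H}\beta(a,\eta)\chi_b(\eta)\Big)^2=\E_a\sum_{\eta\notin H}\beta(a,\eta)^2\leq\frac{10^4}{tN}\sum_{s\in D}\E_aU_a(s)^2\lesssim\frac{\e}{t^2N}=\frac{c}{(tN)^2}.
\]
The third sum is treated symmetrically.

We have found $f:\G^2\to\R$, supported on at most $(5c+\frac3{1000})N^2$ points, such that $\E|tM_j-\widehat f|\lesssim\sqrt c/N$. By \eqref{eq:block2}, also $\E|\widehat\pi-\widehat f|\lesssim\sqrt c/N$. For $c=c(p)$ small enough, this contradicts Lemma \ref{lem:measure}.
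\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the lower bound remains, and we may assume that $n\geq4C_0$. Suppose first that $\e\leq c/2$. Let $N\geq2$ be the largest power of two not exceeding $\min\{c/\e,\,n/(2C_0)\}$, and let $t=\lfloor\log_2(n/(C_0N))\rfloor\geq1$. By \eqref{eq:size} and Proposition \ref{prop:core}, $\dd_p^p(n,\e)>ctN^2$. If the minimum is $n/(2C_0)$, then $tN^2\gtrsim n^2$. Otherwise $N\asymp1/\e$ and $t\gtrsim\log(2+\e n)$, as required.

If $c/2<\e\leq\frac12$, it suffices to prove that $\dd_p^p(n,\e)\gtrsim\log n$. Consider $n$ independent symmetric random signs. The $p$-th powers of their distances equal $2^{p-1}\geq1$, so the distances between their images are positive and within a factor $3$ of each other. Comparing volumes in $\ell_p^d$ gives $n\leq7^d$.
\end{proof}

\section{Proof of Theorem \ref{thm:power}}

\subsection{The upper bound}
Let $\{x_1,\ldots,x_n\}$ be $K$-incompressible with $n\geq2$. As in Section \ref{sec:upper}, assume that $|x_i|\leq K$. Sample $\omega_1,\ldots,\omega_d$ independently from $\mu$ and put $y_i=d^{-1/p}(x_i(\omega_s))_{s=1}^d$. Write $A=\|x_i-x_j\|_p^p$, $B=\|y_i-y_j\|_p^p$ and $\lambda=(2K)^pd^{-1}\log n$. The random variable $|x_i-x_j|^p$ takes values in $[0,(2K)^p]$ and has variance at most $(2K)^pA$. By Bernstein's inequality, $|B-A|\leq2\sqrt{A\lambda}+2\lambda$ with probability at least $1-2n^{-2}$. Considering separately the cases $A\geq\lambda$ and $A<\lambda$, this implies $|\sqrt B-\sqrt A|\leq4\sqrt\lambda$. Hence some sample satisfies
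\begin{equation}\label{eq:bernstein}
\forall\ i,j\in[n],\qquad\Big|\,\|y_i-y_j\|_p^{p/2}-\|x_i-x_j\|_p^{p/2}\Big|\leq4\sqrt{\frac{(2K)^p\log n}d}.
\end{equation}
For $K=1$ all these distances are at most $2$, and $u\mapsto u^{2r/p}$ is H\"older continuous with exponent $\min\{1,2r/p\}$ on bounded intervals. The error with power $r$ is therefore $O((d^{-1}\log n)^{\min\{1/2,\,r/p\}})$, which proves the upper bound of Theorem \ref{thm:power}.

\subsection{The lower bound}
We shall force many copies of $\ms S_{t,N}$ to occupy almost disjoint sets of coordinates, using the following consequence of Proposition \ref{prop:rigid}.

\begin{corollary}\label{cor:split}
Let $f,g\in L_p(\mu)$ be disjointly supported unit vectors. Suppose that $F:\{0,f,g,f+g,\frac{f+g}2\}\to\ell_p^d$ has error $\e$ with power $p$ and that $F(0)=0$. Then there is $P\subseteq[d]$ such that
\[
\|F(f)-\one_PF(f+g)\|_p^p+\|F(g)-\one_{[d]\setminus P}F(f+g)\|_p^p\lesssim\e.
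\]
\end{corollary}

\begin{proof}
After dilation by $2^{1-1/p}$, the five points are isometric to $-\one,\sigma,-\sigma,\one,0$, in this order, where $\sigma$ is a symmetric random sign. Write $A=F(f)$, $B=F(g)$ and $H=F(f+g)$. By \eqref{eq:r1}, $\|A+B-H\|_p^p\lesssim\e$ and $\||A-B|-|H|\|_p^p\lesssim\e$. With $P=\{(A-B)H\geq0\}$, the second estimate reads $\|A-B-(\one_P-\one_{[d]\setminus P})H\|_p^p\lesssim\e$. Adding and subtracting the two vectors completes the proof.
\end{proof}

We apply the corollary at every vertex of a binary tree. Iterating a quadrilateral over many scales is familiar from the diamond graphs used in \cite{BC05}. Here the relative errors form a geometric sequence, which allows us to descend to the scale $\e^{1/r}$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:power}]
Since $r\leq p$, the function $u\mapsto u^{p/r}$ is Lipschitz on bounded intervals. On a set of diameter at most $2$, error $\delta\leq1$ with power $r$ thus implies error $O(\delta)$ with power $p$. As $n\geq\e^{-2}$, Theorem \ref{thm:main} gives $\dd_p^r(n,\e)\gtrsim\e^{-2}\log n$. It remains to prove that $\dd_p^r(n,\e)\gtrsim\e^{-p/r}\log n$.

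Let $\delta_0=\delta_0(p,r)\in(0,2^{-r})$ be small, and let $L$ be the largest integer for which $\delta=\e2^{Lr/p}$ is at most $\delta_0$. For $\e_0$ small enough, $L\geq1$. Let $(\Omega,\mu)$ be the space carrying $\ms S_{t,2}$, and equip $\{0,1\}^L\times\Omega$ with the product of the uniform measure and $\mu$. For a binary word $v$ of length $|v|\leq L$, let $x_v$ be the indicator of the event that the first component begins with $v$. Thus $\|x_v\|_p^p=2^{-|v|}$, and $x_v=x_{v0}+x_{v1}$ when $|v|<L$. Consider
\[
\ms T=\Big\{x_v,\ \frac{x_v}2:\ |v|\leq L\Big\}\cup\Big\{x_v\cdot\frac{\one+\sigma}2:\ |v|=L,\ \sigma\in\ms S_{t,2}\Big\}.
\]
This set contains $0$, is $1$-incompressible, and has at most $C_12^{L+t}$ elements for a universal constant $C_1$. Since $2^L\leq\e^{-p/r}\leq\sqrt n$ and $n$ is large, we can choose $t\asymp\log n$ with $|\ms T|\leq n$.

Let $F:\ms T\to\ell_p^d$ have error $\e$ with power $r$. Assume that $F(0)=0$ and write $y_v=F(x_v)$. If $|v|=\ell<L$, dilation by $2^{(\ell+1)/p}$ turns $x_{v0}$ and $x_{v1}$ into unit vectors and the error into $\e_\ell=\e2^{(\ell+1)r/p}\leq\delta$. Corollary \ref{cor:split} gives a partition $[d]=P_{v0}\sqcup P_{v1}$ with
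\begin{equation}\label{eq:node}
\sum_{i\in\{0,1\}}\|y_{vi}-\one_{P_{vi}}y_v\|_p^p\lesssim2^{-\ell}\e_\ell.
\end{equation}
Put $Q_\emptyset=[d]$ and $Q_{vi}=Q_v\cap P_{vi}$, so that $\{Q_v\}_{|v|=\ell}$ is a partition of $[d]$ for each $\ell$. Let
\[
R_\ell=\Big(\sum_{|v|=\ell}\|y_v-\one_{Q_v}y_\emptyset\|_p^p\Big)^{1/p}.
\]
We have $R_0=0$ and
\[
y_{vi}-\one_{Q_{vi}}y_\emptyset=\big(y_{vi}-\one_{P_{vi}}y_v\big)+\one_{P_{vi}}\big(y_v-\one_{Q_v}y_\emptyset\big).
\]
By Minkowski's inequality and \eqref{eq:node}, $R_{\ell+1}\leq R_\ell+O(\e_\ell^{1/p})$. Summing the geometric series gives $R_L^p\lesssim\delta$. By Markov's inequality, some word $v$ of length $L$ satisfies
\[
|Q_v|\leq\frac{2d}{2^L}\qquad\text{and}\qquad\sum_{s\notin Q_v}|y_v(s)|^p\lesssim\frac\delta{2^L}.
\]
The map $\sigma\mapsto2^{1+L/p}F(x_v\cdot\frac{\one+\sigma}2)$ on $\ms S_{t,2}$ has error $2^r\delta$ with power $r$, hence error $O(\delta)$ with power $p$. The vector $h$ associated to it in Proposition \ref{prop:core} is $2^{L/p}y_v$. If $\delta_0$ is small enough, that proposition applies with $I=Q_v$ and gives $|Q_v|>4ct$. Therefore $d\gtrsim2^Lt\gtrsim\e^{-p/r}\log n$.
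\end{proof}

\section{Proof of Theorem \ref{thm:ball}}

\begin{proof}[Proof of the upper bounds]
Distances in the unit ball are at most $2$, so \eqref{eq:bernstein} gives $\mathsf b_p(n,\e,K)\lesssim K^p\e^{-2}\log n$ for every finite $K\geq1$ and $\e\in(0,1)$.

For $p=1$, we reduce to $K=8/\e$ by a Poisson version of the random parities of \cite{KOR00}. Given $x$ in the unit ball of $L_1(\Omega,\mu)$, let
\[
A_x=\{(\omega,u)\in\Omega\times\R:\ 0<u\leq x(\omega)\ \text{ or }\ x(\omega)<u\leq0\}.
\]
For the product of $\mu$ and Lebesgue measure, $A_x\triangle A_y$ has measure $\|x-y\|_1$. Take a Poisson process whose intensity is $\lambda=\e/8$ times this product measure. Let $Z_x=1/\lambda$ if an odd number of its points lie in $A_x$, and $Z_x=0$ otherwise. Then
\[
\E|Z_x-Z_y|=\frac{1-e^{-2\lambda\|x-y\|_1}}{2\lambda}\in\Big[\|x-y\|_1-\frac\e2,\ \|x-y\|_1\Big].
\]
Since $Z_0=0$, the random variables $Z_x$ lie in the unit ball of $L_1$, and they are bounded by $8/\e$. Thus $\mathsf b_1(n,\e,\infty)\leq\mathsf b_1(n,\e/2,8/\e)\lesssim\e^{-3}\log n$.
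\end{proof}

\begin{proof}[Proof of the lower bounds]
It suffices to prove the lower bound in \eqref{eq:ballK} with an example on a finite probability space. The case $p=1$, $K=1/\e$ then gives a subset of ${\bf B}_{\ell_1}$ that witnesses \eqref{eq:ball1}.

Let $\kappa=\kappa(p)\in(0,1)$ be small and put $m=\lfloor\min\{K^p,\kappa/\e\}\rfloor$. Let $N$ be the largest power of two with $4^p\e\leq c/N$. For $\e_0$ small enough, $m\geq1$ and $N\geq2$, so $m\asymp K^p$ and $N\asymp1/\e$. Let $(\Omega,\mu)$ be the space carrying $\ms S_{t,N}$, and equip $[m]\times\Omega$ with the product of the uniform measure and $\mu$. The functions $f_i=m^{1/p}\one_{\{i\}\times\Omega}$ are disjointly supported unit vectors. Consider
\[
\ms T=\Big\{f_i+f_j,\ \frac{f_i+f_j}2:\ 1\leq i<j\leq m\Big\}\cup\Big\{f_i\cdot\frac{\one+\sigma}2:\ i\in[m],\ \sigma\in\ms S_{t,N}\Big\},
\]
which contains $0$ and $f_1,\ldots,f_m$. The set $\frac12\ms T$ lies in the unit ball and is $K$-incompressible. As $m,N\leq1/\e\leq n^{1/3}$, we have $|\ms T|\leq m^2+C_0m2^tN\leq2C_02^tn^{2/3}$. We can thus choose $t\asymp\log n$ with $|\ms T|\leq n$.

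A map from $\frac12\ms T$ to $\ell_p^d$ having error $\e$ with power $p$ gives a map $F:\ms T\to\ell_p^d$ having error $2^p\e$ with power $p$. Assume that $F(0)=0$ and write $y_i=F(f_i)$. For $i\neq j$, let $P$ be the set given by Corollary \ref{cor:split} for the pair $f_i,f_j$. Then
\[
\sum_{s=1}^d\min\{|y_i(s)|,|y_j(s)|\}^p\leq\sum_{s\notin P}|y_i(s)|^p+\sum_{s\in P}|y_j(s)|^p\lesssim\e.
\]
Partition $[d]$ into sets $Q_1,\ldots,Q_m$ by assigning each $s$ to an index $i$ that maximizes $|y_i(s)|$, and choose $i$ with $|Q_i|\leq d/m$. We have
\[
\sum_{s\notin Q_i}|y_i(s)|^p\leq\sum_{j\neq i}\sum_{s=1}^d\min\{|y_i(s)|,|y_j(s)|\}^p\lesssim m\e\leq\kappa.
\]
The map $\sigma\mapsto2F(f_i\cdot\frac{\one+\sigma}2)$ on $\ms S_{t,N}$ has error $4^p\e\leq c/N$ with power $p$, and its associated vector $h$ is $y_i$. If $\kappa$ is small enough, Proposition \ref{prop:core} gives $|Q_i|>ctN^2$. Hence $d>cmtN^2\gtrsim K^p\e^{-2}\log n$.
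\end{proof}

\end{document}
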